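# HÖLDER STABILITY AND THE COMPLEXITY OF NONCONVEX PROGRAMMING BY EXPONENTIAL PENALTY FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much stability makes a smooth nonconvex program tractable. Stability here means that the set of points satisfying the constraints and attaining a given objective level varies Hölder continuously with that level and the right-hand sides. The program is assumed feasible, and its data have bounded derivatives, the third being Lipschitz.

For each Hölder exponent greater than 1/4, deterministic local ascent on one exponential penalty function finds an ε-feasible, globally ε-optimal point. The number of evaluations is polynomial in the dimension, the logarithm of the number of constraints, the smoothness and stability constants, and 1/ε. At exponent 1/4, every method needs exponentially many evaluations, and the problem is NP-hard for one polynomial constraint of degree six. For deterministic methods we also find, up to a constant factor, how the degree of the polynomial bound grows as the exponent falls to 1/4. If stability is assumed only when all constraints are relaxed by a common amount, the threshold for finding a feasible point is 1/2, unless P = NP.

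## I. Introduction

The problem studied here is

$$(P_b)\qquad \max f(x),\quad\text{subject to}\quad g_j(x)\le b_j,\quad j=1,\ldots,m,$$

where $x\in R^n$ and the data are smooth but need not be convex. Evans and Gould [6] treat $(P_0)$ by penalty functions such as

$$P(x)=f(x)-\beta\sum_{j=1}^m\exp[\alpha(g_j(x)+\delta)].\tag{1.1}$$

They relate the success of this technique to stability, that is, to the way the feasible set varies with $b$ [5]. Their theorems concern global maximizers of (1.1), which can be as hard to compute as solutions of $(P_0)$. We ask whether stability can also make the computation tractable, and how much of it is needed.

A qualitative link is known. Zang and Avriel [18] showed that all local minima of a function are global exactly when its level sets vary lower semi-continuously. This gives no algorithm, since even recognizing a local minimum is co-NP-hard [14]. The general polynomial guarantees known to us assume one of the following:

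- a lower bound on the gradient away from solutions, as in Polyak's inequality [17] and its use for constraints [11];
- a convex reformulation with a Lipschitz inverse [7];
- negative curvature at saddle points [10], [16].

High order methods for constrained problems [4] bound the number of evaluations, but their subproblems are NP-hard in general. The closest work is that of Anandkumar and Ge [1]. For a single unconstrained function, they give an efficient method converging to third order local minima and show that fourth order ones are NP-hard to find.

We measure stability by an order $p$, the reciprocal of a Hölder exponent, with the objective counted as one more constraint. Under the feasibility and smoothness assumptions of Section II, the results are these.

1. For fixed $p<4$ and any number of constraints, local ascent on (1.1) solves the program globally, to accuracy ε, in polynomial time (Theorem 3.3).
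2. For $p=4$, exponentially many evaluations are needed (Theorem 4.3), and the problem is NP-hard for polynomial data (Theorem 4.5).
3. The degree of the polynomial in the first result is $O(1/(4-p))$. For $2\le p<4$, no deterministic method improves this order (Theorem 4.6).
4. If stability is assumed only for equal right-hand sides, the threshold for feasibility problems drops from 4 to 2, unless P = NP (Theorem 5.1).

The number 4 has the same origin as in [1], but three further ingredients are needed. The penalty function must inherit stability from the constraints. Local optimality must be certified on a whole ball, uniformly in the spectrum of the Hessian. Finally, the hard instances must be stable at every point, and so have no spurious local optima.

The following notation is used.

a) $e$ is a vector of ones, and $|\cdot|$ is the Euclidean norm.

b) $S_b$ is the feasible set of $(P_b)$, and $f_{sup}(b)$ is the supremum of $f$ on $S_b$.

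c) With $g_0=-f$ and $b\in R^{m+1}$, $\hat S_b=\{x: g_j(x)\le b_j,\ j=0,\ldots,m\}$.

d) A point $x$ is an *ε-near solution* if $x\in S_{\varepsilon e}$ and $f(x)\ge f_{sup}(0)-\varepsilon$. It is an *ε-solution* if also $x\in S_0$.

e) An *evaluation* returns the values and first three derivatives of $f,g_1,\ldots,g_m$ at one point.

f) $c$ and $C$ are positive absolute constants, which may change from line to line.

## II. Orders of Stability

**Definition:** Let $p,K\ge1$. The program is *stable of order $p$ with constant $K$* if

$$\operatorname{dist}(x,\hat S_b)\le K\Delta^{1/p}\tag{2.1}$$

whenever $\hat S_b\neq\emptyset$, $0<\Delta\le1$ and $x\in\hat S_{b+\Delta e}$.

This says that $b\mapsto\hat S_b$ is Hölder continuous on its domain in the Hausdorff distance. It is a quantitative form of the continuity studied in [5], and an instance of Hölder metric regularity [8]. A larger $p$ gives a weaker condition. When $f=0$, it concerns the sets $S_b$ alone.

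**Example 1:** Order 1 is Lipschitz dependence on $b$. Every linear program has this order, by Hoffman's error bound.

**Example 2:** In a program of order 1, replace each variable $x_i$ by $x_i^3$. Since $|a-a'|\le2|a^3-a'^3|^{1/3}$ for real $a,a'$, the new program has order 3. All its gradients and Hessians vanish at the origin, whether or not the origin is feasible. A further bi-Lipschitz change of variables preserves the order.

A starting point $x^0$ is given, and need not be feasible. Put $\nu=\max\{0,g_1(x^0),\ldots,g_m(x^0)\}$, and let Ω be the set of points within distance 1 of $S_{(\nu+1)e}$. Our assumptions involve known constants $L,K,p\ge1$.

A-1. $S_0$ is nonempty.

A-2. The data are $C^3$, $\nu\le L$, and $|f|\le L$ on Ω. Along each segment in Ω, parametrized by length, the first three derivatives of $f$ and of each $g_j$ are bounded by $L$, and the third is Lipschitz with constant $L$.

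A-3. The program is stable of order $p$ with constant $K$.

Throughout, $m\ge1$ and $0<\varepsilon\le1$.

## III. Local Ascent on the Penalty Function

In (1.1) take $\delta=0$ and $\beta=\exp(-\alpha\varepsilon/2)$. Write

$$E(x)=\sum_{j=1}^m\exp[\alpha(g_j(x)-\varepsilon/2)],\qquad P=f-E,\qquad D=L+1-P.$$

Under A-2 we have, on Ω,

$$1+E\le D\le3L(1+E).\tag{3.1}$$

We first show that stability passes to $P$. The point is to improve all violated constraints at once, while those already satisfied contribute only an exponentially small error.

LEMMA 3.1: Assume A-1, A-2 and A-3. Let α and $s>0$ satisfy

$$\alpha\ge3L,\qquad s\le\min\{\varepsilon/2,\,1/\alpha\},\qquad Ks^{1/p}\le1,\qquad \exp(\alpha\varepsilon/2)\ge2m/s.\tag{3.2}$$

If $x\in S_{(\nu+1)e}$ is not an ε-near solution, there is a point $y$ with

$$|y-x|\le Ks^{1/p},\qquad P(y)-P(x)\ge \frac{s}{6L}D(x).$$

PROOF: Let $b^*=(\varepsilon/2-f_{sup}(0),0,\ldots,0)$, so that $\hat S_{b^*}\ne\emptyset$. Define

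$$b_j=\max\{g_j(x)-s,\ b_j^*\},\qquad j=0,\ldots,m.$$

Then $\hat S_b\supseteq\hat S_{b^*}$ and $x\in\hat S_{b+se}$. By (2.1), some $y\in\hat S_b$ has $|y-x|\le Ks^{1/p}$. For $j\ge1$, either $g_j(y)\le g_j(x)-s$ or $g_j(y)\le0$. Hence

$$E(y)\le\exp(-\alpha s)E(x)+m\exp(-\alpha\varepsilon/2)\le(1-\alpha s/2)E(x)+s/2.$$

Suppose $f(x)<f_{sup}(0)-\varepsilon$. Then $b_0=-f(x)-s$, so $f(y)\ge f(x)+s$, and

$$P(y)-P(x)\ge\tfrac s2(1+E(x)).\tag{3.3}$$

Otherwise $g_j(x)>\varepsilon$ for some $j\ge1$, and so $E(x)\ge2/s$. It follows that $(\alpha-1)sE(x)/2\ge\alpha-1\ge L+s$. Since $f(y)\ge f(x)-L$, inequality (3.3) holds in this case too. The conclusion follows from (3.1). Q.E.D.

Lemma 3.1 does not locate $y$, and maximizing a cubic Taylor model over a ball is NP-hard. The next lemma shows that steps along three eigenvectors of the Hessian suffice, at the price of a factor $n^4$ in the Taylor remainder.

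Let $0<\eta\le1/4$, and call τ *admissible* if it is a power of two in $[\eta,1/4]$. Given an orthonormal basis $v_1,\ldots,v_n$, let $\mathcal T$ consist of the vectors

$$\pm\tau_1v_i\pm\tau_2v_j\pm\tau_3v_k,$$

where each $\tau_a$ is admissible or zero. The indices may coincide.

LEMMA 3.2: There is an absolute constant $C_1\ge1$ with the following property. Let φ be a function on the unit ball with Lipschitz constant 3, and suppose that

$$|\varphi(d)-\pi(d)|\le2|d|^4+\eta,$$

where π is a polynomial of degree at most three, $\pi(0)=0$, and the quadratic part of π is diagonal in the basis $v_i$. If $\varphi\le\eta$ on $\mathcal T$, then

$$\varphi(d)\le C_1(n\eta+n^4|d|^4)\qquad\text{for }|d|\le1/(C_1n^2).$$

PROOF: In the given basis write

$$\pi(d)=\sum l_id_i-\sum h_id_i^2+\Psi(d,d,d),$$

where Ψ is symmetric and trilinear, with entries $\Psi_{ijk}$. Put $h_i^\pm=\max\{\pm h_i,0\}$ and $W_i(\tau)=h_i^+\tau^2+2\tau^4+\eta$.

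If $d\in\mathcal T$, then $-d\in\mathcal T$ and $\pi(\pm d)\le2|d|^4+2\eta$. Therefore

$$|l\cdot d+\Psi(d,d,d)|\le\sum h_id_i^2+2|d|^4+2\eta.\tag{3.4}$$

Take $d=\sigma_1\tau_1v_i+\sigma_2\tau_2v_j+\sigma_3\tau_3v_k$, with signs $\sigma_a$ and admissible $\tau_a$. The right side of (3.4) is at most $27[W_i(\tau_1)+W_j(\tau_2)+W_k(\tau_3)]$.

Multiply $l\cdot d+\Psi(d,d,d)$ by $\sigma_1\sigma_2\sigma_3$ and sum over the eight choices of signs. The linear terms cancel, and the sum is $48\tau_1\tau_2\tau_3\Psi_{ijk}$. Thus

$$|\Psi_{ijk}|\,\tau_1\tau_2\tau_3\le5[W_i(\tau_1)+W_j(\tau_2)+W_k(\tau_3)].\tag{3.5}$$

Taking $d=\tau v_i$ in (3.4), and using (3.5) with $i=j=k$, gives

$$|l_i|\tau\le17W_i(\tau),\qquad h_i^-\tau^2\le2\tau^4+2\eta.\tag{3.6}$$

Now let $N=120n^2$ and $|d|\le1/(8N)$. Setting to zero all coordinates with $|d_i|<200\eta$ changes $\varphi(d)$ by at most $600\sqrt n\,\eta$. We may therefore assume that every nonzero coordinate has $|d_i|\ge200\eta$. For each of these choose admissible numbers

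$$\tau_i\in[\,N|d_i|,\ 2N|d_i|\,],\qquad \tau_i'\in[\,|d_i|/200,\ |d_i|/100\,].$$

The sums below run over the nonzero coordinates. By (3.5),

$$|\Psi(d,d,d)|\le\frac{15n^2}{N^3}\sum W_i(\tau_i)\le\tfrac12\sum h_i^+d_i^2+C(n^4|d|^4+\eta).$$

By (3.6),

$$|l_id_i|\le3400\,W_i(\tau_i')\le\tfrac12h_i^+d_i^2+C(d_i^4+\eta),\qquad h_i^-d_i^2\le C(d_i^4+\eta).$$

When these bounds are inserted in $\pi(d)$, the terms containing $h_i^+$ cancel. This leaves $\pi(d)\le C(n^4|d|^4+n\eta)$, and the lemma follows. Q.E.D.

We can now describe the method. For $p<4$ put

$$\Gamma=2C_1nLK\alpha,\qquad s=\Gamma^{-20/(4-p)},\qquad \eta=\frac{s}{24C_1nL},\qquad \rho=\frac1{\alpha L},$$

where α is the least integer with $\alpha\ge3L$ and $\exp(\alpha\varepsilon/2)\ge2m/s$. Start at $x=x^0$ and repeat the following step.

> Form $\mathcal T$ from orthonormal eigenvectors of $\nabla^2P(x)$. If some $d\in\mathcal T$ has $P(x+\rho d)>P(x)+\eta D(x)$, replace $x$ by $x+\rho d$. Otherwise stop.

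THEOREM 3.3: Assume A-1, A-2 and A-3 with $p<4$, and let

$$Z=\frac{10\,nLK\log(3m)}{(4-p)\,\varepsilon}.$$

The method stops at an ε-near solution after at most $Z^{C/(4-p)}$ evaluations and eigenvector computations.

PROOF: We begin with the parameters. The two conditions defining α hold for a sufficiently large absolute multiple of $Z^2$. Hence $\alpha\le CZ^2$ and $1/\eta\le Z^{C/(4-p)}$.

Put $R=\alpha LKs^{1/p}$. Since $s^{(4-p)/p}=\Gamma^{-20/p}\le\Gamma^{-5}$,

$$n^4R^4\le\frac{s}{(2C_1)^4\,\Gamma}\le\frac{s}{24C_1L}.\tag{3.7}$$

As $s\le\Gamma^{-4}$, this gives $R\le1/(n\Gamma)\le1/(C_1n^2)$. Also $s\le1/\alpha$, so $\exp(\alpha\varepsilon/2)\ge6mL$, whence $\alpha\ge2/\varepsilon$. All of (3.2) therefore holds.

Next, every iterate lies in $S_{(\nu+1)e}$. Indeed, the successor $x$ of such a point lies in Ω and has $P(x)\ge P(x^0)$. Thus

$$E(x)\le E(x^0)+2L\le(m+2L)\exp(\alpha\nu)\le\exp(\alpha\nu+\alpha\varepsilon/2),$$

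and $g_j(x)\le\nu+\varepsilon$ for each $j\ge1$.

Each step multiplies $D$ by less than $1-\eta$. Since $D\ge1$ and $D(x^0)\le2L+1+m\exp(\alpha L)$, there are at most $C(\alpha L+\log m)/\eta$ steps. Each uses $O(n^3\log^3(1/\eta))$ evaluations. This proves the stated count.

Finally, let $x$ be the last iterate, and define

$$\varphi(d)=\frac{P(x+\rho d)-P(x)}{D(x)},\qquad |d|\le1.$$

Along any line, the first four derivatives of $\alpha g_j(x+\rho d)$ and of $f(x+\rho d)$ are bounded by 1, the fourth almost everywhere. In particular $E(x+\rho d)\le3E(x)$. By the chain rule and (3.1), φ has Lipschitz constant 3, and its fourth derivative along lines is bounded by $15\cdot3=45$. It therefore differs from its cubic Taylor polynomial by at most $2|d|^4$.

The stopping rule says that $\varphi\le\eta$ on $\mathcal T$. Lemma 3.2 and (3.7) give $\varphi(d)\le s/(12L)$ for $|d|\le R$. If $x$ were not an ε-near solution, Lemma 3.1 would give such a $d$ with $\varphi(d)\ge s/(6L)$. Q.E.D.

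The proof uses (2.1) only for $b\ge b^*$, and the bound on the number of steps does not use it at all. If A-2 holds and the method stops outside $S_{\varepsilon e}$, it has shown that A-1 or A-3 fails.

Exact arithmetic is unnecessary. The additive η in Lemma 3.2 absorbs errors in the Hessian and its diagonalization. Errors in φ of a small multiple of η, including those from rounding the iterates, change only the constants. For rational polynomials of bounded degree, the running time is thus polynomial in the input length and $Z^{1/(4-p)}$.

The positive shift of [6] now gives exact feasibility.

COROLLARY 3.4: Assume A-2 and A-3 with $p<4$ fixed, and let $S_{-\sigma e}\ne\emptyset$ for a known $\sigma>0$. An ε-solution can be found with a number of evaluations polynomial in $n$, $\log(3m)$, $L$, $K$, $1/\varepsilon$ and $1/\sigma$.

PROOF: Let $\delta=\min\{\sigma,(\varepsilon/(2LK))^p\}$. Apply (2.1) with $b=(L,-\delta e)$. Every point of $S_0$ is then within $\varepsilon/(2L)$ of $S_{-\delta e}$, so $f_{sup}(-\delta e)\ge f_{sup}(0)-\varepsilon/2$.

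Apply Theorem 3.3 to the constraints $g_j+\delta\le0$, with accuracy δ and with $L+1$ in place of $L$. The resulting point lies in $S_0$, and its value is at least $f_{sup}(-\delta e)-\delta\ge f_{sup}(0)-\varepsilon$. Q.E.D.

## IV. Lower Bounds

All programs in this section have $f=0$, $m=1$, $x^0=0$ and $g_1=F+1/6$, where $\min F=-1/3$. They have strictly feasible points, and a $1/8$-near solution must satisfy $F\le-1/24$. Assumption A-3 becomes

$$\operatorname{dist}(x,\{F\le t\})\le K\Delta^{1/p}\quad\text{if }t\ge\min F,\ \ F(x)\le t+\Delta,\ \ 0<\Delta\le1.\tag{4.1}$$

The *slope* of a function ψ at $y$ is $\limsup_{y'\to y}[\psi(y)-\psi(y')]/|y-y'|$. Write $\langle t\rangle^\theta=\operatorname{sign}(t)|t|^\theta$. For $0<\theta\le1$, this function increases by at most $2\Delta^\theta$ on an interval of length Δ.

We verify (4.1) by a standard device; see [3], [13].

LEMMA 4.1: Let $F$ be continuous and attain its minimum. Let χ be continuous and increasing on $[\min F,\infty)$. Suppose $\chi\circ F$ has slope at least $\kappa>0$ at every point that does not minimize $F$. Then, for $F(x)\ge t\ge\min F$,

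$$\operatorname{dist}(x,\{F\le t\})\le[\chi(F(x))-\chi(t)]/\kappa.$$

PROOF: For $0<\kappa'<\kappa$, let $y$ minimize $\chi(\max\{F(y),t\})+\kappa'|y-x|$. The slope condition excludes $F(y)>t$. Comparison with the point $x$ gives $\kappa'|y-x|\le\chi(F(x))-\chi(t)$. Let $\kappa'\to\kappa$. Q.E.D.

Hiding a descent direction at the origin of a quartic form goes back to Murty and Kabadi [14]. The next lemma does this without creating a spurious local minimum anywhere. We write $x=ru$ with $r=|x|$ and $|u|=1$, and $\nabla_S$ for the gradient on the unit sphere.

LEMMA 4.2: Let $a$ be a $C^1$ function on the unit sphere, with $\min a=0$ and with $|\nabla_Sa|^2\ge a$ wherever $a\le2$. Define

$$G(x)=r^4(a(u)-1)+\tfrac23r^6.$$

Then $\min G=-1/3$, and

$$|\nabla G|\ge\tfrac14r^3(1+a)\ge\tfrac14|G|^{3/4}\qquad(0<r\le\tfrac12),\tag{4.2}$$

$$|\nabla G|\ge\tfrac1{15}(G+\tfrac13)^{1/2}\qquad(r\ge\tfrac12).\tag{4.3}$$

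Moreover, $G$ satisfies (4.1) with $p=4$ and $K=90$.

PROOF: The minimum is read off from

$$G+\tfrac13=r^4a+\tfrac13(1-r^2)^2(1+2r^2).\tag{4.4}$$

With $A=a-1+r^2$, we have $|\nabla G|^2=r^6(16A^2+|\nabla_Sa|^2)$.

If $a\le2$, then $a+a^2+(1-r^2)^2\le7a+2A^2$. If $a>2$, then $A\ge\max\{a/2,1+r^2\}$, and the same sum is at most $7A^2$. In both cases

$$7|\nabla G|^2\ge r^6[a+a^2+(1-r^2)^2].$$

For $r\le1/2$, the bracket is at least $(1+a)^2/2$ and $|G|\le r^4(1+a)$. This gives (4.2). For $r\ge1/2$, the right side of (4.4) is at most $32r^6[a+(1-r^2)^2]$. This gives (4.3).

Take $\chi(t)=\langle t\rangle^{1/4}+(t+1/3)^{1/2}$, and consider the slope of $\chi\circ G$ at a point that does not minimize $G$.

- If $G\ne0$, the slope is at least $1/30$ by (4.2) and (4.3).
- If $G=0$ and $x\ne0$, then $\nabla G\neq0$ and the slope is infinite.
- If $x=0$, the slope is at least 1, along a ray on which $a=0$.

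Since χ increases by at most $3\Delta^{1/4}$ on an interval of length $\Delta\le1$, Lemma 4.1 applies. Q.E.D.

In each application below, Ω lies in the region $r\le3$. The first is a hidden-direction argument of the kind used in [15].

THEOREM 4.3: There is an absolute constant $L$ such that the following holds for $n\ge2$. Suppose a randomized method finds a $1/8$-near solution, with probability at least $1/2$, for every program with $f=0$ and $m=1$ that satisfies A-1, A-2 and A-3 with $p=4$ and $K=90$. Then its worst-case number of evaluations is at least $\frac12\exp(n/8)-1$.

PROOF: Fix a smooth nondecreasing function ω with $\omega(t)=t$ for $t\le3/4$ and $\omega(t)=1$ for $t\ge1$. For a unit vector $z$ put

$$a(u)=3\,\omega(2-2u\cdot z).$$

Where $a\le2$, we have $a=6(1-u\cdot z)$ and $|\nabla_Sa|^2=36(1-(u\cdot z)^2)\ge a$. Let $G_z$ be the function given by Lemma 4.2, and take $F=G_z$.

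The term $r^4a(u)$ is homogeneous of degree four and smooth off the origin. It depends only on $|x|$ and $z\cdot x$. Hence A-2 holds with an absolute $L$.

Let $G_0=2r^4+\frac23r^6$. Evaluations of $G_z$ and $G_0$ agree at the origin and wherever $u\cdot z<1/2$. Run the method on $G_0$ for at most $N$ evaluations, and draw $z$ uniformly and independently.

For each $u$, the event $u\cdot z\ge1/2$ has probability at most $\exp(-n/8)$ [2, Lemma 2.2]. Except with probability $(N+1)\exp(-n/8)$, the run on $G_z$ is therefore identical, and any output has $G_z=G_0\ge0$. Such an output is not a $1/8$-near solution. Q.E.D.

We next show that additional smoothness does not remove the difficulty. Given triples of indices from $\{1,\ldots,n-1\}$, it is NP-complete to decide whether signs can be assigned to the indices so that each triple has exactly one plus sign [9, problem LO4].

To an instance associate the following quadratic forms in $x_0,\ldots,x_{n-1}$:

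$$x_i^2-x_0^2\quad(1\le i<n),\qquad x_0(x_0+x_i+x_j+x_l)\quad\text{for each triple }\{i,j,l\}.$$

Let $k$ be their number, and let $\mu(u)$ be the largest value of $|q(u)|$ over these forms $q$. A solution of the instance gives a unit vector with $\mu=0$.

LEMMA 4.4: Let $|u|=1$ and $\mu=\mu(u)\le1/(24n^2k)$. Then the signs of the numbers $u_0u_i$ solve the instance. Moreover, there is a vector $v\perp u$ such that

$$|v|\le2n\mu,\qquad |\nabla q(u)\cdot v+q(u)|\le\frac{\mu}{2k}\quad\text{for every form }q.$$

PROOF: From $|u|=1$ we get $|u_i^2-1/n|\le2\mu$ for all $i$. Put $z_i=\operatorname{sign}(u_i)/\sqrt n$. Then $|u_i-z_i|\le2\sqrt n\,\mu$, and so $|u-z|\le2n\mu$.

Each form has norm at most 2, which gives $|q(z)|\le\mu+4|u-z|<2/n$. But $q(z)$ is an integer multiple of $2/n$. Thus every $q(z)$ is zero, proving the first assertion.

Let $v=z-(z\cdot u)u$, so that $|v|\le|z-u|$. Since $q(z)=0$,

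$$\nabla q(u)\cdot v=-q(u)-q(z-u)+|z-u|^2q(u).$$

The last two terms total at most $3|z-u|^2\le12n^2\mu^2\le\mu/(2k)$ in absolute value. Q.E.D.

THEOREM 4.5: Consider programs with $f=0$ and one rational polynomial constraint of degree six, satisfying A-1, A-2 and A-3 with $p=4$ and $K=90$. Unless P = NP, no algorithm finds $1/8$-near solutions of these programs in time polynomial in the input length and $L$.

PROOF: Let $Q=\sum_qq^2$ and $\Theta=2(24n^2k)^2$. Put

$$F(x)=\Theta Q(x)-|x|^4+\tfrac23|x|^6.$$

This has the form of Lemma 4.2 with $a=\Theta Q(u)$, and A-2 holds with $L$ polynomial in $n$ and $k$. Suppose the instance has a solution, so that $\min a=0$.

If $0<a(u)\le2$, Lemma 4.4 applies. Using $\mu^2\le Q(u)$, we obtain

$$\nabla Q(u)\cdot v\le-2Q(u)+\mu^2\le-Q(u).$$

Hence $|\nabla_SQ|\ge Q/(2n\mu)\ge\sqrt Q/(2n)$, and $|\nabla_Sa|^2\ge\Theta a/(4n^2)\ge a$. By Lemma 4.2, the program satisfies A-1 and A-3.

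A $1/8$-near solution has $F<0$, hence $a<1$, and its signs solve the instance by Lemma 4.4. Running the supposed algorithm up to its time bound and checking the signs would therefore decide the instance. Q.E.D.

It remains to examine the degree in Theorem 3.3. We use a theorem of Hollender and Zampetakis [12]. A deterministic method that finds a point with $|\nabla h|\le\kappa$, for every $h:R^2\to[-1,1]$ whose gradient is 1-Lipschitz, needs at least $c/\kappa$ evaluations of $h$ and $\nabla h$ when κ is small.

THEOREM 4.6: There are absolute constants $c,K_1,L$ such that the following holds for $2\le p<4$, $K\ge K_1$ and $n\ge2$. Suppose a deterministic method finds a $1/8$-near solution of every program in $n+2$ variables with $f=0$ and $m=1$ that satisfies A-1, A-2 and A-3. Then its worst-case number of evaluations is at least

$$\min\{K^{c/(4-p)},\ \exp(n/8)\}-1.$$

PROOF: We add to $G_z$ a small term that reveals $z$ only at nearly stationary points of a function $h$ as above.

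*Construction.* Let κ be small. Join the first order Taylor polynomials of $h$ at the points of the grid $\kappa\mathbb Z^2$ by a rescaled smooth partition of unity. This gives a smooth function $\tilde h$ with

$$|\tilde h|\le C,\qquad |\nabla\tilde h-\nabla h|\le C\kappa.$$

Its derivatives at any point can be computed from four evaluations of $h$ and $\nabla h$.

Let $\zeta(w)\in[0,1]$ be a fixed smooth function of $|\nabla\tilde h(w)|^2/\kappa^2$, equal to 1 when $|\nabla\tilde h|\le\kappa$ and to 0 when $|\nabla\tilde h|\ge2\kappa$. For an absolute constant $C_2$, the derivatives of $\tilde h$ and ζ through order four are at most $\kappa^{-C_2}$. Put $\lambda=\kappa^{C_2+2}$.

Let $\xi(x)$ be a fixed smooth radial cutoff, equal to 1 for $r\le1/8$ and to 0 for $r\ge1/4$. On $R^n\times R^2$ define

$$F(x,w)=G_z(x)+\xi(x)\,[\lambda\tilde h(w)-\lambda^2\zeta(w)\,z\cdot x].$$

Then $\min F=-1/3$, and A-2 holds with an absolute $L$.

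*Gradient estimates.* For small κ, (4.2) and (4.3) give

$$|\nabla_xF|\ge c\,(F+\tfrac13)^{1/2}\qquad(r\ge\tfrac18).\tag{4.5}$$

Now let $r\le1/8$, and put $\tau=\lambda^2\zeta(w)$. Then $\nabla_xF=\nabla G_z-\tau z$. We claim that $|\nabla_xF|\ge\tau/4$.

This is clear at $x=0$. Elsewhere, the tangential components of $\nabla G_z$ and $-\tau z$ point the same way, which settles the case $|u\cdot z|\le0.95$. When $|u\cdot z|>0.95$, their radial components, $4r^3(a-1+r^2)$ and $-\tau u\cdot z$, have the same sign. This proves the claim.

By (4.2), also $|\nabla_xF|\ge r^3/4-\tau$. Since $|F-\lambda\tilde h(w)|\le4r^4+\tau r$, we obtain

$$|\nabla_xF|\ge c(r^3+\tau)\ge c\,|F-\lambda\tilde h(w)|^{3/4}\qquad(r\le\tfrac18).\tag{4.6}$$

If $\zeta(w)=1$, the claim gives $|\nabla_xF|\ge\lambda^2/4$. If $\zeta(w)<1$, then $|\nabla_wF|\ge\lambda\kappa-\lambda^2\kappa^{-C_2}\ge\lambda^2$. Thus

$$|\nabla F|\ge\lambda^2/4\qquad(r\le\tfrac18).\tag{4.7}$$

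*Stability.* First hold $w$ fixed and take $\chi(t)=\langle t-\lambda\tilde h(w)\rangle^{1/4}+(t+1/3)^{1/2}$. By (4.5) and (4.6), the argument of Lemma 4.2 applies, with the ray through $z$ used at $x=0$. It bounds the distance in (4.1) by $C\Delta^{1/4}$.

Next let both variables move, and take $\chi(t)=t/\lambda^2+(t+1/3)^{1/2}$. By (4.5), (4.7) and Lemma 4.1, the same distance is at most $C(\Delta/\lambda^2+\Delta^{1/2})$.

Use the first bound when $\Delta\ge\lambda^4$ and the second otherwise. This proves (4.1) with constant $C\lambda^{-(4-p)}$. Choose κ so that $\lambda^{-(4-p)}=K^{1/2}$. If $K_1$ is large, then κ is small and A-3 holds with constant $K$.

*Counting evaluations.* Let $N+1<\min\{\kappa^{-1/2},\exp(n/8)\}$. Run the method for at most $N$ evaluations on $G_0(x)+\xi(x)\lambda\tilde h(w)$. This uses at most $4N$ evaluations of $h$ and $\nabla h$.

A queried point with $|\nabla\tilde h(w)|\le2\kappa$ has $|\nabla h(w)|\le C\kappa$. By [12], there is an $h$ for which no such point is queried. Choose $z$ so that $u\cdot z<1/2$ at every queried or output point with $x\ne0$. This is possible by the estimate used in Theorem 4.3.

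The run on $F$ is then identical. Either it has not stopped, or its output has $F\ge-C\lambda>-1/24$. Since $\kappa^{-1/2}=K^{c/(4-p)}$, the theorem follows. Q.E.D.

Fix $p$, take $n$ proportional to $(\log K)/(4-p)$, and let $K$ grow. Theorems 3.3 and 4.6 then show that the deterministic complexity is $K^{\Theta(1/(4-p))}$.

## V. Relationship to Stability under a Common Relaxation

The proof of Lemma 3.1 chooses a separate right-hand side for each constraint. One might hope to assume stability only at right-hand sides $te$. For a feasibility problem, this means that the largest violation $\gamma=\max_jg_j$ satisfies (4.1) in place of $F$. Call such a system *diagonally stable*. The threshold is then different.

THEOREM 5.1: Consider diagonally stable systems with $f=0$ that satisfy A-1 and A-2.

i) For fixed $p<2$, an ε-near solution can be found in time polynomial in $n$, $m$, $L$, $K$ and $1/\varepsilon$, each evaluation being counted as one operation.

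ii) For $p=2$ and $K=4$, no algorithm finds $1/4$-near solutions in time polynomial in the input length and $L$, unless P = NP. This holds even when all constraints are quadratic.

PROOF: Part i) is the familiar linearization method. Put

$$s=\min\{\varepsilon,(4LK^2)^{-p/(2-p)}\},\qquad R=Ks^{1/p},$$

so that $LR^2\le s/4$. At a point with $\gamma(x)>\varepsilon$, minimize the convex function $\max_j[g_j(x)+\nabla g_j(x)\cdot d]$ over $|d|\le R$, to accuracy $s/4$. Stability and Taylor's theorem give

$$\gamma(x+d)\le\gamma(x)-s+LR^2+s/4\le\gamma(x)-s/2.$$

Thus $O(L/s)$ steps suffice.

For ii), take the forms of Lemma 4.4, put $\Theta=48n^2k$, and impose

$$\pm\Theta q(x)-|x|^2+\tfrac12\le0\quad\text{for every }q,\qquad |x|^2-\tfrac32\le0.$$

With $a=\Theta\mu(u)$, we have $\gamma=F+1/2$, where

$$F=\max\{r^2(a-1),\ r^2-2\}.$$

A $1/4$-near solution has $a<1$, so its signs solve the instance. With $x^0=0$, A-2 holds with $L$ polynomial in $n$ and $k$.

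Suppose the instance is solvable, so that $\min F=-1$. We show that at each $x\ne0$ that does not minimize $F$, the slope of $F$ is positive and at least $|F|^{1/2}$. Note that whenever the second term equals $F$, we have $r\ge1$ and $|F|\le r^2$.

- If $a>2$, move radially inward. The two terms decrease at rates $2r(a-1)$ and $2r$.
- If $0<a\le2$, then $|F|\le r^2$. By Lemma 4.4, $a$ decreases along the sphere in the direction $v$ at rate at least $\Theta/(4n)\ge12$. Move along $v/|v|-u$, a vector of length $\sqrt2$. The first term decreases at rate at least $10r$, and the second at rate $2r$.
- If $a=0$, move radially toward $r=1$. The rate of decrease is $2r$.

At the origin, $F=-r^2$ along a ray on which $a=0$. Hence $\langle F\rangle^{1/2}$ has slope at least $1/2$ at every point that does not minimize $F$. Lemma 4.1 gives (4.1) with $p=2$ and $K=4$. The reduction is completed as in Theorem 4.5. Q.E.D.

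With respect to a common relaxation, then, quadratic systems are already hard at order 2. With respect to independent right-hand sides, the setting of [5] and [6], all systems satisfying A-1 and A-2 are tractable at every order below 4.

Two questions are left unresolved. We do not know whether randomization can lower the order of the degree in Theorem 3.3. We also do not know whether quadratic programs satisfying A-3 become hard at order 4, or at any fixed order.

## REFERENCES

[1] Anandkumar, A. and R. Ge, "Efficient Approaches for Escaping Higher Order Saddle Points in Non-Convex Optimization," *Proc. Conference on Learning Theory* (2016).

[2] Ball, K., "An Elementary Introduction to Modern Convex Geometry," in *Flavors of Geometry*, Cambridge University Press (1997).

[3] Bolte, J., A. Daniilidis, O. Ley and L. Mazet, "Characterizations of Łojasiewicz Inequalities: Subgradient Flows, Talweg, Convexity," *Trans. Amer. Math. Soc.*, Vol. 362: 3319-3363 (2010).

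[4] Cartis, C., N.I.M. Gould and Ph.L. Toint, *Evaluation Complexity of Algorithms for Nonconvex Optimization*, SIAM (2022).

[5] Evans, J.P. and F.J. Gould, "Stability in Nonlinear Programming," *Operations Research*, Vol. 18: 107-118 (1970).

[6] Evans, J.P. and F.J. Gould, "Stability and Exponential Penalty Function Techniques in Nonlinear Programming," Institute of Statistics Mimeo Series No. 723, University of North Carolina (1970).

[7] Fatkhullin, I., N. He, G. Lan and F. Wolf, "Global Solutions to Non-Convex Functional Constrained Problems with Hidden Convexity," preprint (2025).

[8] Frankowska, H. and M. Quincampoix, "Hölder Metric Regularity of Set-Valued Maps," *Math. Programming*, Vol. 132: 333-354 (2012).

[9] Garey, M.R. and D.S. Johnson, *Computers and Intractability*, Freeman (1979).

[10] Ge, R., F. Huang, C. Jin and Y. Yuan, "Escaping from Saddle Points: Online Stochastic Gradient for Tensor Decomposition," *Proc. Conference on Learning Theory* (2015).

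[11] Goyens, F. and G.N. Grapiglia, "Complexity of Quadratic Penalty Methods with Adaptive Accuracy under a PL Condition for the Constraints," arXiv:2601.02134 (2026).

[12] Hollender, A. and M. Zampetakis, "The Computational Complexity of Finding Stationary Points in Non-Convex Optimization," *Proc. Conference on Learning Theory* (2023).

[13] Ioffe, A.D., "Metric Regularity and Subdifferential Calculus," *Russian Math. Surveys*, Vol. 55: 501-558 (2000).

[14] Murty, K.G. and S.N. Kabadi, "Some NP-Complete Problems in Quadratic and Nonlinear Programming," *Math. Programming*, Vol. 39: 117-129 (1987).

[15] Nemirovski, A.S. and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley (1983).

[16] Nesterov, Yu. and B.T. Polyak, "Cubic Regularization of Newton Method and Its Global Performance," *Math. Programming*, Vol. 108: 177-205 (2006).

[17] Polyak, B.T., "Gradient Methods for the Minimisation of Functionals," *USSR Comput. Math. and Math. Phys.*, Vol. 3: 864-878 (1963).

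[18] Zang, I. and M. Avriel, "On Functions Whose Local Minima Are Global," *J. Optimization Theory Appl.*, Vol. 16: 183-190 (1975).
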